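\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{times}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\ol}{\mathcal{A}}
\newcommand{\scales}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\es}{\epsilon_\star}
\newcommand{\ks}{k_\star}

\title{Anytime from Any Start: Last-Iterate Tracking, Drift, and Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anytime online-to-batch conversion makes every iterate of a stochastic optimization algorithm nearly optimal, provided that the objective never changes. For general convex objectives that drift, existing gradient methods only control an average of the errors. We give guarantees for every iterate. First, we introduce a black-box conversion that learns its own averaging weights. With high probability, at every round and for every $k$, its error is $\tilde O(L/k^2+\sigma/\sqrt{k})$ plus a constant times the variation of the objective over the last $k$ rounds. It therefore matches an optimal accelerated method restarted at the best time in hindsight. Second, we give a step-size rule that replaces the variation by the largest distance between two objectives in the window, at the price of $L/k$ in place of $L/k^2$. This price is necessary, and neither method is told anything about the drift. Finally, we determine the minimax tracking error, up to one logarithm, for every modulus of drift $\omega$. It is $\min_k\{\sqrt{(\sigma^2+L\omega(1))/k}+\omega(k)\}$, so a drift of $\omega(1)$ per round acts like additional gradient noise of variance $L\omega(1)$.
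\end{abstract}

\section{Online-to-Batch Conversions under Drift}

We study stochastic optimization of a sequence of convex objectives $f_1,f_2,\dots$ on a domain $D$ of diameter at most $B$. In round $t$ we play a point $x_t\in D$ and see one stochastic gradient $g_t$ of $f_t$ at that point. There is no other feedback. The quantity of interest is the error of the point being played,
\[
\Delta_t=f_t(x_t)-\min_{D}f_t .
\]

When all the $f_t$ are equal, the anytime conversion of Cutkosky \cite{cut19} controls every $\Delta_t$. It takes the outputs $w_t$ of an online learner and plays their running average
\begin{equation}\label{eq:anytime}
x_t=x_{t-1}+\tau_t(w_t-x_{t-1}),\qquad \tau_t\approx 1/t .
\end{equation}
With an optimistic learner this yields the optimal rate $LB^2/t^2+\sigma B/\sqrt t$ for $L$-smooth objectives and noise level $\sigma$ \cite{kav19,jou20}.

This guarantee removes the need to know when the problem ends, but it relies on knowing when the problem \emph{began}. If the objective changes at time $t$, then (\ref{eq:anytime}) needs on the order of $t$ further rounds to cross the domain. Larger weights respond faster and spoil the accuracy when nothing has changed. It is also not enough to run one copy for each starting time. Each copy needs gradients at its own iterates, and to obtain them we would have to play the iterates of the bad copies.

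The usual response to drift is to give up on individual iterates. Besbes, Gur and Zeevi \cite{bgz15} showed that the optimal dynamic regret $\sum_t\Delta_t$ with noisy gradients is of order $V^{1/3}T^{2/3}$, where $V$ is the total variation of the objective. Strongly adaptive learners \cite{dgs15,cut20} attain this up to logarithms without knowing $V$ \cite{zyjz18}. Smoothness permits $\sqrt{T(V+1)}$ with exact feedback \cite{wzs23}, and recent work refines interval regret by gradient variation \cite{xie26}. All of these results concern sums of errors. Bounds for a single round are known in two other settings. One stores the samples and minimizes empirical risk over an adaptively chosen window \cite{mu23,hw23}, which needs much more feedback than ours. The other analyzes gradient methods for a given rate of drift, mostly under strong convexity \cite{mbd21,cdh23}.

We show that gradient feedback suffices to make every iterate track the optimum. Let $V_t(k)$ be the variation of the objective over the last $k$ rounds, and let $\rho_t(k)\le V_t(k)$ be the largest distance between two of the last $k$ objectives. By learning the weights $\tau_t$ in (\ref{eq:anytime}), we obtain a black-box conversion (Section \ref{sec:conv}) that satisfies
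\begin{equation}\label{eq:res1}
\Delta_t\le\tilde O\left(\min_{k\le t}\ \frac{LB^2}{k^2}+\frac{\sigma B}{\sqrt k}+V_t(k)\right)
\end{equation}
for all $t$ with high probability. By instead learning the step size of stochastic gradient descent (Section \ref{sec:general}), we obtain
\begin{equation}\label{eq:res2}
\Delta_t\le\tilde O\left(\min_{k\le t}\ \frac{LB^2}{k}+\frac{\sigma B}{\sqrt k}+\rho_t(k)\right).
\end{equation}
Both bounds hold against adaptively chosen drift, and both cover non-smooth objectives. To our knowledge they are the first last-iterate guarantees that adapt to unknown drift for general convex objectives under gradient feedback.

The two bounds are the ends of a trade-off, which we determine. Suppose that objectives $k$ rounds apart are within distance $\omega(k)$. Then the optimal dimension-free tracking error is, up to one logarithm,
\begin{equation}\label{eq:res3}
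\min_{k\ge1}\ B\sqrt{\frac{\sigma^2+L\omega(1)}{k}}+\omega(k).
\end{equation}
The upper bound holds at every iterate after a burn-in (Section \ref{sec:momentum}), while the lower bound holds even for the average error (Section \ref{sec:lower}). For example, with exact gradients, $L=B=1$, and drift $\omega(k)=\nu\sqrt k$ that spreads like a random walk, the optimal error is $\nu^{3/4}$. The term $L\omega(1)$ is a counterpart of the accumulation of oracle errors studied by Devolder, Glineur and Nesterov \cite{dgn14}. We also show that (\ref{eq:res1}) is impossible without knowledge of $L$, in contrast to the stationary case.

\subsection{Notation and Definitions}

The domain $D\subset\R^d$ is compact and convex, norms are Euclidean, and $\Pi$ is projection onto $D$. Unless stated otherwise, $f_t$ may depend on the past and on $x_t$. We observe $g_t=\nabla_t+\xi_t$, where $\nabla_t\in\partial f_t(x_t)$, $\|\xi_t\|\le\sigma$, and $\xi_t$ has mean zero given the past, $x_t$, $f_t$ and $\nabla_t$. We call a quantity \emph{predictable} if it is determined by this information. We treat two classes together.
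\begin{itemize}
\item \emph{Smooth:} each $f_t$ is convex and $L$-smooth on $\R^d$, and $\|\nabla f_t\|\le LB$ on $D$. The last condition is automatic if $D$ contains an unconstrained minimizer. Otherwise it can be arranged by increasing $L$.
\item \emph{Non-smooth:} each $f_t$ is convex and $G$-Lipschitz on $D$, and $\|g_t\|\le G$. Here we set $L=0$ and $\sigma=2G$.
\end{itemize}
In both classes $\Delta_t\le M:=LB^2+\sigma B$.

Let $\dist(f,h)=\sup(f-h)-\inf(f-h)$. The extrema are over $D$ in the non-smooth class, and over the points within distance $B$ of $D$ in the smooth class. Put
\[
\nu_t=\dist(f_t,f_{t-1}),\qquad V_t(k)=\sum_{s=t-k+2}^t\nu_s,\qquad \rho_t(k)=\max_{t-k<s,s'\le t}\dist(f_s,f_{s'}).
\]
The functions $F_t=f_t-\min_Df_t$ satisfy $|F_t-F_s|\le\dist(f_t,f_s)$ on $D$.

A horizon $T\ge2$ and a failure probability $\delta\le1/2$ enter our last-iterate bounds only through $\ell=\log_2(T/\delta)$, and $\tilde O$ hides powers of $\ell$. The letter $C$ denotes constants that may change from line to line. We write $(i,j]=\{i+1,\dots,j\}$. The set of \emph{scales} is $\scales=\{2,4,8,\dots\}\cap[1,T]$, so $|\scales|\le\ell$. An \emph{$n$-block} is an interval $(a,a+n]$ with $a$ a multiple of $n$.

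Our first lemma isolates the way in which smoothness pays for changes in the gradient. In the stationary case this cancellation appears in \cite{jou20}.

\begin{lemma}\label{lem:basic}
For $t\ge2$ let $b_t=f_t(x_{t-1})-f_t(x_t)-\langle\nabla_t,x_{t-1}-x_t\rangle\ge0$ and $\beta_t=b_t+\nu_t$. Then for all $u\in D$,
\begin{align}
\Delta_t-\Delta_{t-1}&\le\langle\nabla_t,x_t-x_{t-1}\rangle-\beta_t+2\nu_t,\label{eq:descent}\\
\langle\nabla_t,x_{t-1}-u\rangle&\ge\Delta_{t-1}-F_t(u)-\beta_t,\label{eq:slope}\\
\|g_t-g_{t-1}\|^2&\le12\sigma^2+6L\beta_t.\label{eq:hint}
\end{align}
\end{lemma}
\begin{proof}
By definition $\Delta_t-F_t(x_{t-1})=\langle\nabla_t,x_t-x_{t-1}\rangle-b_t$, and $|F_t(x_{t-1})-\Delta_{t-1}|\le\nu_t$. These give (\ref{eq:descent}). Together with $\langle\nabla_t,x_t-u\rangle\ge\Delta_t-F_t(u)$ they give (\ref{eq:slope}).

In the non-smooth class (\ref{eq:hint}) is trivial. In the smooth class we have $\|\nabla f_t(x_t)-\nabla f_t(x_{t-1})\|^2\le2Lb_t$ by co-coercivity. Let $h=f_t-f_{t-1}$ and $y=\nabla h(x_{t-1})$. The points $x_{t-1}\pm y/(2L)$ are within $B$ of $D$, and at each of them $h$ is within $\|y\|^2/(8L)$ of its linearization at $x_{t-1}$. Hence $\nu_t\ge3\|y\|^2/(4L)$. Therefore $\|g_t-g_{t-1}\|^2\le3(4\sigma^2+2Lb_t+\frac43L\nu_t)$.
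\end{proof}

\begin{lemma}\label{lem:mart}
There is an absolute constant $c_1$ with the following property. Consider at most $T^3$ predictable sequences of vectors $(y_t)$, each with a deterministic $y>0$ such that $\|y_t\|\le T^3y$. With probability at least $1-\delta$, for every sequence and every interval $I\subseteq(0,T]$,
\[
\Big|\sum_{t\in I}\langle\xi_t,y_t\rangle\Big|\le c_1\sigma\sqrt{\ell\Big(y^2+\sum_{t\in I}\|y_t\|^2\Big)} .
\]
\end{lemma}
\begin{proof}
Let $W=y^2+\sum_I\|y_t\|^2\in[y^2,2T^7y^2]$. For fixed $\lambda>0$, Hoeffding's lemma and Markov's inequality bound the left side by $\lambda\sigma^2W/2+\ln(2/\delta')/\lambda$ with probability $1-\delta'$. Take a union bound over the sequences, the intervals, and $O(\ell)$ dyadic values of $\lambda$, one of which is within a factor of two of the best value for $W$.
\end{proof}

\section{Anytime from Any Start}\label{sec:conv}

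In this section we prove (\ref{eq:res1}). For each scale $n$ we keep a copy of an online learner $\ol$ and restart it on every $n$-block, as in \cite{dgs15}. All copies receive the same gradients, and each pulls the single played iterate toward its own output $w^n_t$ with weight $p^n_t/n$. By (\ref{eq:descent}), this pull lowers the error by about $p^n_t\langle g_t,x_{t-1}-w^n_t\rangle/n$. We regard $p^n_t\in[0,1]$ as a bet on that inner product. Bets start out tiny and grow multiplicatively. Thus a short-memory copy can only risk progress that it has already made, but it takes over quickly once the objective changes.

Learning the increments of the iterate is an idea of \cite{cmo23}, and adding low-risk learners across scales is used for regret bounds in \cite{cut20}. We also charge each bet a fee that absorbs its own noise, in the manner of \cite{zc22}. The parameters are
\[
p_0=T^{-3},\qquad\kappa=4(c_1+1)\sigma B\sqrt\ell,\qquad R_n=24\left(\kappa\sqrt n+\frac{\ell LB^2}{n}\right),\qquad\epsilon_n=\frac{R_n}{n}.
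\]

\begin{algorithm}[ht]
\caption{Online-to-Batch with Learned Weights}\label{alg:conv}
\begin{algorithmic}
\STATE {\bfseries Input:} Online learner $\ol$ with domain $D$, point $x_0\in D$. Set $g_0=0$.
\FOR{$t=1$ {\bfseries to} $T$}
\FOR{$n\in\scales$}
\STATE If $t$ begins an $n$-block, start a new copy $\ol^n$ and set $q^n\gets p_0$, $Q^n\gets p_0^2$.
\STATE Give $\ol^n$ the hint $g_{t-1}$ and get $w^n_t$.
\STATE $\hat r^n_t\gets\langle g_{t-1},x_{t-1}-w^n_t\rangle$, \quad $p^n_t\gets\min\{1,\,q^n\exp(\hat r^n_t/R_n)\}$.
\ENDFOR
\STATE Play $x_t=x_{t-1}+\sum_{n\in\scales}\frac{p^n_t}{n}(w^n_t-x_{t-1})$ and observe $g_t$.
\FOR{$n\in\scales$}
\STATE Give $\ol^n$ the loss $\langle g_t,\cdot\rangle$.
\STATE $r^n_t\gets\langle g_t,x_{t-1}-w^n_t\rangle$, \quad $Q^n\gets Q^n+(p^n_t)^2$, \quad $\phi^n_t\gets\kappa p^n_t/\sqrt{Q^n}$.
\STATE $\tilde r^n_t\gets\min\{r^n_t,\hat r^n_t+R_n\}-\phi^n_t$, \quad $q^n\gets(1-\frac1n)\min\{1,\,q^n\exp(\tilde r^n_t/R_n)\}$.
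\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\sum_{n\in\scales}1/n\le1$, the iterates stay in $D$.

\begin{theorem}\label{thm:conv}
Suppose that for some constant $c_0$, on any run $I$ of $n$ rounds and for all $u\in D$, $\ol$ guarantees
\begin{equation}\label{eq:regret}
\sum_{t\in I}\langle g_t,w_t-u\rangle\le c_0B\sqrt{\sum_{t\in I}\|g_t-g_{t-1}\|^2}+c_0\sigma B\sqrt n .
\end{equation}
Then with probability at least $1-\delta$, for all $1\le k\le t\le T$, Algorithm \ref{alg:conv} satisfies
\[
\Delta_t\le C\left(\frac{\ell^4LB^2}{k^2}+\frac{\ell^2\sigma B}{\sqrt k}+V_t(k)\right).
\]
\end{theorem}

Adaptive optimistic learners satisfy (\ref{eq:regret}) \cite{rs13,my16}. In the non-smooth class, so does every learner with regret $O(GB\sqrt n)$.

The proof keeps an account for each scale. For $1\le i\le j\le T$, define the gain
\[
S^n(i,j]=\sum_{t\in(i,j]}\left(\frac{p^n_t}{n}\langle\nabla_t,x_{t-1}-w^n_t\rangle+\frac{\beta_t}{2\ell}\right).
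\]
Summing (\ref{eq:descent}) and using $|\scales|\le\ell$ gives
\begin{equation}\label{eq:account}
\Delta_j-\Delta_i\le-\sum_{n\in\scales}S^n(i,j]-\frac12\sum_{t\in(i,j]}\beta_t+2\sum_{t\in(i,j]}\nu_t .
\end{equation}
The next lemma says that a scale loses almost nothing from the start of a block, and little from any other time. It also says that, on average, a scale gives back no more than it keeps, and that it gains whenever the error is large.

\begin{lemma}\label{lem:bet}
With probability at least $1-\delta$, the following hold for every $n\in\scales$ and every $n$-block $I=(a,a+n]$, whenever the gains involved are defined.
\begin{enumerate}
\item[(i)] $S^n(a,j]\ge-2p_0\epsilon_n$ for all $j\in I$.
\item[(ii)] $S^n(i,j]\ge-2\epsilon_n$ for all $(i,j]\subseteq I$.
\item[(iii)] $S^n(a,a+n]+\frac1n\sum_{i=a}^{a+n-1}S^n(i,a+n]\ge-2p_0\epsilon_n$.
\item[(iv)] If $n\ge8$, then $S^n(a,a+n]\ge\frac1n\sum_{i=a}^{a+n-1}\Delta_i-\frac12\sum_I\beta_t-\sum_I\nu_t-C\ell\epsilon_n$.
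\end{enumerate}
\end{lemma}
\begin{proof}
Drop the index $n$. Let $q_t$ be the value of $q$ used to compute $p_t$, and let $Q_t$ be the value of $Q$ after round $t$. Put $q'_t=\min\{1,q_te^{\tilde r_t/R}\}$, so that $q_{t+1}=(1-1/n)q'_t$, where we ignore the reset that follows the block. Let $\KL(u,q)=u\ln(u/q)-u+q$.

Both $q'_t$ and $p_t$ are entropic mirror steps from $q_t$ on $[0,1]$. So for $u\in[0,1]$,
\begin{align*}
(u-q'_t)\tilde r_t/R&\le\KL(u,q_t)-\KL(u,q'_t)-\KL(q'_t,q_t),\\
(q'_t-p_t)\hat r_t/R&\le\KL(q'_t,q_t)-\KL(q'_t,p_t).
\end{align*}
With $z=(\tilde r_t-\hat r_t)/R\le1$, we also have $z(q'_t-p_t)-\KL(q'_t,p_t)\le p_t(e^z-1-z)\le p_tz^2$. Adding the three inequalities,
\[
(u-p_t)\tilde r_t\le R\big(\KL(u,q_t)-\KL(u,q'_t)\big)+p_t(\tilde r_t-\hat r_t)^2/R .
\]
By (\ref{eq:hint}), $\phi_t\le\kappa$, and the choice of $R$, the last term is at most
\[
\frac{2p_t\left(B^2\|g_t-g_{t-1}\|^2+\phi_t^2\right)}{R}\le\frac{\sigma Bp_t}{\sqrt n}+\frac{n\beta_t}{2\ell}+\frac{p_t\phi_t}{2}.
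\]
Now sum over $(i,j]\subseteq I$. We have $\sum p_t\le\sqrt{nQ_j}$ and $r_t\ge\tilde r_t+\phi_t$. Lemma \ref{lem:mart} with $y=p_0B$ bounds $\sum p_t\langle\xi_t,x_{t-1}-w_t\rangle$ by $c_1\sigma B\sqrt{\ell Q_j}$. Hence
\begin{equation}\label{eq:master}
nS(i,j]\ge u\sum\tilde r_t-R\sum\big(\KL(u,q_t)-\KL(u,q'_t)\big)+\frac12\sum p_t\phi_t-\frac\kappa4\sqrt{Q_j}.
\end{equation}
When $i=a$, the fees satisfy $\sum p_t\phi_t\ge\kappa(Q_j-p_0^2)/\sqrt{Q_j}\ge\kappa(\sqrt{Q_j}-p_0)$.

Take $u=0$. Since $\KL(0,q)=q$ and $q'_t\ge(1+1/n)q_{t+1}$, we obtain
\begin{align*}
nS(i,j]&\ge-Rq_{i+1}-\frac\kappa4\sqrt{Q_j},\\
nS(a,j]&\ge\frac Rn\sum_{t\in(a,j]}q_{t+1}+\frac\kappa4\sqrt{Q_j}-\left(R+\frac\kappa2\right)p_0 .
\end{align*}
The first line gives (ii), because $q_{i+1}\le1$ and $Q_j\le n+1$. The second gives (i). For (iii), set $j=a+n$, average the first line over $i$, add the second, and use $q_{a+1}=p_0$.

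For (iv), take $u=1$ and $(i,j]=I$ in (\ref{eq:master}). Each factor $1-1/n$ raises $\KL(1,\cdot)$ by at most $2/n$, so the sum of divergences is at most $\ln(1/p_0)+2\le C\ell$. By Cauchy--Schwarz,
\[
\sum_I\phi_t\le\kappa\sqrt{n\sum_Ip_t^2/Q_t}\le\kappa\sqrt{n\ln(Q_{a+n}/p_0^2)}\le\ell R .
\]
Clipping lowers $r_t$ by at most $(r_t-\hat r_t)^2/(4R)$. By (\ref{eq:hint}), these amounts total at most $R+\frac n{16}\sum_I\beta_t$. So
\[
S(a,a+n]\ge\frac1n\sum_Ir_t-\frac1{16}\sum_I\beta_t-C\ell\epsilon_n .
\]
Let $x^\star$ minimize $f_a$, and write
\[
r_t=\langle\nabla_t,x_{t-1}-x^\star\rangle+\langle\xi_t,x_{t-1}-x^\star\rangle-\langle g_t,w_t-x^\star\rangle .
\]
We average each inner product over $I$. By (\ref{eq:slope}) and $n\ge8$, the first average is at least $\frac1n\sum_I\Delta_{t-1}-\sum_I\nu_t-\frac18\sum_I\beta_t$. The second is at least $-C\epsilon_n$, by including these sequences in Lemma \ref{lem:mart}. By (\ref{eq:regret}) and (\ref{eq:hint}), the third is at most
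\[
\frac{C\sigma B}{\sqrt n}+\frac{c_0B}{n}\sqrt{6L\sum_I\beta_t}\le\frac18\sum_I\beta_t+C\epsilon_n .
\]
This proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Fix $t$ and $k$, and put $V=V_t(k)$. If $k\le C\ell$, the claim follows from $\Delta_t\le M$. Otherwise choose a scale $N\ge8$ of order $k/\ell$ such that $(t-k+1,t]$ contains at least $2\ell$ complete $N$-blocks. We will use
\begin{equation}\label{eq:sums}
\sum_{n\ge N}\epsilon_n\le4\epsilon_N,\qquad\sum_{n<N}\frac Nnp_0\epsilon_n\le p_0\epsilon_N\sum_{n<N}\left(\frac Nn\right)^3\le\epsilon_N .
\end{equation}

Let $(a,j]$ be one of these $N$-blocks, and consider a scale $n<N$. Each interval $(i,j]$ with $a\le i<j$ consists of a suffix of one $n$-block followed by complete $n$-blocks. By (i), the complete blocks lose at most $2(N/n)p_0\epsilon_n$ in total. By (iii), the gain of the suffix, averaged over $i$, is at least $-\frac nN\sum_J(S^nJ+2p_0\epsilon_n)$, where $J$ ranges over the $n$-blocks in $(a,j]$. Each summand is non-negative by (i), so we may drop the factor $n/N$. Thus
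\[
S^n(a,j]+\frac1N\sum_{i=a}^{j-1}S^n(i,j]\ge-4\frac Nnp_0\epsilon_n .
\]
For a scale $n\ge N$, the interval $(a,j]$ lies in a single $n$-block, so (ii) applies. Add (\ref{eq:account}) for $i=a$ to the average of (\ref{eq:account}) over $a\le i<j$. By (\ref{eq:sums}),
\[
2\Delta_j-\Delta_a-\frac1N\sum_{i=a}^{j-1}\Delta_i\le-S^N(a,j]-\frac12\sum_{s\in(a,j]}\beta_s+4V+C\epsilon_N .
\]
Now (iv) cancels both the average error and the sum of the $\beta_s$, and leaves
\[
\Delta_{a+N}\le\tfrac12\Delta_a+C(\ell\epsilon_N+V).
\]

Let $a'$ be the last multiple of $N$ that is at most $t$. Iterating over the complete blocks gives $\Delta_{a'}\le M/T^2+C(\ell\epsilon_N+V)$, and $M/T^2\le\epsilon_N$. Finally, apply (\ref{eq:account}) on $(a',t]$, using (i) for $n<N$ and (ii) for $n\ge N$. This gives $\Delta_t\le\Delta_{a'}+C\epsilon_N+2V$. Substituting $N\asymp k/\ell$ finishes the proof.
\end{proof}

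In particular, if the objective has not changed in the last $k$ rounds, the error is $\tilde O(LB^2/k^2+\sigma B/\sqrt k)$, whatever happened earlier. A bound for every round also implies a bound on the sum.

\begin{corollary}\label{cor:dyn}
Let $V=V_T(T)$. With probability at least $1-\delta$, Algorithm \ref{alg:conv} satisfies
\[
\sum_{t=1}^T\Delta_t\le\tilde O\left(LB^2+\sigma B\sqrt T+V+(LB^2T)^{1/3}V^{2/3}+(\sigma BT)^{2/3}V^{1/3}\right).
\]
\end{corollary}
\begin{proof}
Use the window $\min\{k,t\}$ in round $t$. Each $\nu_s$ is counted at most $k$ times, so the sum is $\tilde O(LB^2+LB^2T/k^2+\sigma BT/\sqrt k+kV)$. Take $k$ to be the larger of $(LB^2T/V)^{1/3}$ and $(\sigma BT/V)^{2/3}$, rounded up and capped at $T$.
\end{proof}

\section{General Drift}\label{sec:general}

An objective that moves back and forth has large variation even if it never goes far. The previous analysis pays for all of that movement, because it compares each iterate with the one before. In this section we pay only for the distance $\rho_t(k)$. To do so, we compare each iterate with the average of all later ones. The tool for this is a weighted form of an argument of Shamir and Zhang \cite{sz13}.

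\begin{lemma}\label{lem:sz}
Let $\Phi_s\ge0$, $\eta_s>0$, $E\ge0$ and $i_0\le i_1<j$. For $i<j$ put
\[
A_i=\sum_{s=i}^{j-1}\eta_s,\qquad\bar\Phi_i=\frac1{A_i}\sum_{s=i}^{j-1}\eta_s\Phi_{s+1},\qquad a_i=\frac{\eta_{i-1}}{A_{i-1}}.
\]
Suppose $\bar\Phi_i\le(1+\lambda_i)\Phi_i+E$ with $\lambda_i\in[0,1/2]$ for all $i\in(i_0,i_1]$. Then, with sums over $(i_0,i_1]$,
\[
\bar\Phi_{i_1}\le\exp\Big(2\sum\lambda_ia_i\Big)\Big(\bar\Phi_{i_0}+E\sum a_i\Big),\qquad\sum a_i\le\ln\frac{A_{i_0}}{A_{i_1}} .
\]
\end{lemma}
\begin{proof}
The hypothesis gives $\Phi_i\ge(1-\lambda_i)\bar\Phi_i-E$. So $\bar\Phi_{i-1}=(1-a_i)\bar\Phi_i+a_i\Phi_i\ge(1-\lambda_ia_i)\bar\Phi_i-a_iE$, and hence $\bar\Phi_i\le e^{2\lambda_ia_i}(\bar\Phi_{i-1}+a_iE)$. Iterate this, and note that $a_i=1-A_i/A_{i-1}\le\ln(A_{i-1}/A_i)$.
\end{proof}

Algorithm \ref{alg:sgd} is projected stochastic gradient descent. Each scale $n$ proposes a step size proportional to the distance traveled in its previous block, divided by $\sqrt n$, and the largest proposal is used. Setting the step size by distance traveled is the idea of DoG \cite{ihc23}. We apply it on windows of all lengths, so that the step size can grow and shrink repeatedly. We take $\sigma>0$, which loses nothing since $\sigma$ is only an upper bound, and we read $1/(2L)=\infty$ when $L=0$.

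\begin{algorithm}[ht]
\caption{Gradient Descent with Windowed Step Sizes}\label{alg:sgd}
\begin{algorithmic}
\STATE {\bfseries Input:} Point $x_1\in D$, parameter $P$. Set $r^n=B$ for all $n\in\scales$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE $\eta_t\gets\min\left\{\frac1{2L},\ \max_{n\in\scales}\frac{r^n}{P\sigma\sqrt n}\right\}$.
\STATE Play $x_t$, observe $g_t$, and set $x_{t+1}\gets\Pi(x_t-\eta_tg_t)$.
\STATE For each $n\in\scales$ dividing $t$: \ $r^n\gets\min\left\{B,\ \frac BT+\|x_{t+1}-x_{t-n+1}\|+\sigma\sqrt{\sum_{s\in(t-n,t]}\eta_s^2}\right\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sgd}
Let $P=c_2\ell^3$ for a sufficiently large absolute constant $c_2$. With probability at least $1-\delta$, for all $1\le k\le t\le T$, Algorithm \ref{alg:sgd} satisfies
\[
\Delta_t\le O\left(\frac{\ell^6LB^2}{k}+\frac{\ell^5\sigma B}{\sqrt k}+\ell\,\rho_t(k)\right).
\]
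\end{theorem}
\begin{proof}
The constants $C$ in this proof do not depend on $c_2$. For $u\in D$ we have the usual one-step bound
\[
f_s(x_{s+1})-f_s(u)\le\frac{\|x_s-u\|^2-\|x_{s+1}-u\|^2}{2\eta_s}+\eta_s\sigma^2+\langle\xi_s,u-x_s\rangle .
\]
In the smooth class, it follows from $f_s(x_{s+1})-f_s(u)\le\langle\nabla_s,x_{s+1}-u\rangle+\frac L2\|x_{s+1}-x_s\|^2$, the projection inequality, and $\eta_s\le1/(2L)$. In the non-smooth class, it follows from the gradient descent inequality at $x_s$ and $f_s(x_{s+1})\le f_s(x_s)+\eta_sG^2$.

All step sizes lie in $[\eta_{\min},T\eta_{\min}]$ for a deterministic $\eta_{\min}$. For each $i$, apply Lemma \ref{lem:mart} with $y=\eta_{\min}B/T$ to the sequences $\eta_s(u-x_s)$, $s\ge i$, where $u$ is either $x_i$ or a minimizer of $f_i$. The rest of the proof is deterministic.

Fix the window $(t-k,t]$, and put $\rho=\rho_t(k)$, $F=F_{t-k+1}$ and $\Phi_s=F(x_s)$. If $k\le C\ell^2$, the claim follows from $\Delta_t\le M$. Otherwise choose a scale $N$ of order $k/\ell^2$ so that the window ends with $2\lceil\ell\rceil+2$ consecutive \emph{phases} of $(\lceil\ell\rceil+3)N$ rounds each. Let $\epsilon=LB^2/N+\sigma B/\sqrt N$.

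For $i<j$ in the window, let $A=\sum_{s=i}^{j-1}\eta_s$, let $\theta$ be any upper bound on $\sigma^2\eta_s$ for $i\le s<j$, and let $E=\rho+\ell^2\theta+\ell\epsilon$. For $u=x_i$, and for $u$ minimizing $F$, we get
\begin{align}
\sum_{s=i}^{j-1}\eta_s(\Phi_{s+1}-F(u))\le{}&\frac{\|x_i-u\|^2-\|x_j-u\|^2}{2}+CAE\nonumber\\
&+c_1\sigma\sqrt{\ell\sum_{s=i}^{j-1}\eta_s^2}\ \max_{i\le s<j}\|x_s-u\|.\label{eq:sgd}
\end{align}
Note that $\sigma^2\sum\eta_s^2\le\theta A$.

\emph{Step 1: small steps preserve a small error.} Take $u=x_i$ and let $r=\max_{i\le s\le j}\|x_s-x_i\|$. Applying (\ref{eq:sgd}) up to the round that attains this maximum gives $r^2/2\le A\Phi_i+CAE+c_1r\sqrt{\ell\theta A}$. Therefore
\begin{equation}\label{eq:move}
r^2\le CA(\Phi_i+E).
\end{equation}
The last term of (\ref{eq:sgd}) is then at most $CA\sqrt{\ell\theta(\Phi_i+E)}\le A(\Phi_i/\ell+CE)$. In the notation of Lemma \ref{lem:sz}, this says $\bar\Phi_i\le(1+1/\ell)\Phi_i+CE$. The same holds for every starting round between $i$ and $j-1$. Apply that lemma with $i_0=i$ and $i_1=j-1$, for which $\sum a_s\le\ln(T^2)\le2\ell$. We conclude that
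\begin{equation}\label{eq:safe}
\Phi_j\le C(\Phi_i+\ell E).
\end{equation}

\emph{Step 2: every phase contains a good iterate.} A phase contains $\lceil\ell\rceil+1$ complete $N$-blocks and the round after them. Since $r^N\in[B/T,B]$, one of these blocks $\{i,\dots,j-1\}$ updates $r^N$ from a value $r_{\rm old}$ to a value $r_{\rm new}\le2r_{\rm old}$. On this block,
\[
A\ge\min\left\{\frac N{2L},\ \frac{r_{\rm old}\sqrt N}{P\sigma}\right\}.
\]
Let $z=\|x_j-x_i\|+\sigma\sqrt{\sum\eta_s^2}$. With $u$ minimizing $F$, (\ref{eq:sgd}) gives $\bar\Phi_i\le C\sqrt\ell\,Bz/A+CE$.

If $A\ge N/(2L)$ or $r_{\rm new}=B$, then $B^2/A\le2P\epsilon$. Since $z\le B+\sqrt{\theta A}$, this gives $Bz/A\le4P\epsilon+\theta$. In the remaining case, $z\le r_{\rm new}\le2r_{\rm old}$ and $A\ge r_{\rm old}\sqrt N/(P\sigma)$, so $Bz/A\le2P\epsilon$. Either way, some round $s$ of the phase has
\begin{equation}\label{eq:live}
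\Phi_s\le C(\ell P\epsilon+E).
\end{equation}

\emph{Step 3: a small error forces small steps.} A scale $n$ contributes $\sigma r^n/(P\sqrt n)$ to the maximum that bounds $\sigma^2\eta_s$. For $n\ge N$ this is at most $\epsilon$. For $n<N$, the value $r^n$ was computed from a block $\{i,\dots,j-1\}$ within the preceding $2N$ rounds. If that block lies in the window, then (\ref{eq:move}) and $A\le n\theta/\sigma^2$ give
\begin{equation}\label{eq:cool}
\frac{\sigma r^n}{P\sqrt n}\le\epsilon+\frac{C\sqrt{\theta(\Phi_i+E)}}{P}\le\epsilon+\frac{C(\Phi_i+E)}{P}.
\end{equation}

\emph{Step 4: contraction.} Let $X_h$ be the maximum of $\Phi_s+\ell^2\sigma^2\eta_s$ over phase $h$, and let $Z=\max\{X_{h-1},X_h,X_{h+1}\}$. By (\ref{eq:cool}), throughout phases $h$ and $h+1$ we may take $\theta=\epsilon+C(Z+\rho+\ell\epsilon)/P$. Apply (\ref{eq:live}) in phase $h$, and then (\ref{eq:safe}) from that round to each round of phase $h+1$. This gives
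\[
X_{h+1}\le C(\ell P\epsilon+\ell\rho+\ell^3\theta)\le\frac{C\ell^3}{P}Z+\Gamma,\qquad\Gamma=C\ell(P\epsilon+\rho).
\]
For $c_2$ large, the coefficient of $Z$ is at most $1/2$. Hence $X_{h+1}\le\frac12\max\{X_{h-1},X_h\}+2\Gamma$. Every $X_h$ is at most $2M$, so the last one is at most $2M/T+4\Gamma$. Finally $\Delta_t\le\Phi_t+\rho$, and substituting $N\asymp k/\ell^2$ proves the claim.
\end{proof}

\subsection{Partial Acceleration}\label{sec:momentum}

Theorem \ref{thm:conv} uses momentum across the whole window, and Theorem \ref{thm:sgd} uses none. For drift between the two extremes, an intermediate amount is better than either.

A \emph{modulus} is a non-decreasing concave function $\omega$ with $\omega(0)=0$ and $\omega(1)>0$. A sequence of objectives has modulus $\omega$ if it is fixed in advance and $\dist(f_s,f_t)\le\omega(|s-t|)$ for all $s,t$. Define
\[
v=\max\{\sigma^2,L\omega(1)\},\qquad\ks=\max\left\{k\in\mathbb N:\omega(k)\le B\sqrt{v/k}\right\},\qquad\es=\omega(\ks).
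\]
We assume $\omega(1)\le B\sqrt v$, so that $\ks\ge1$. Otherwise the drift allowed in a single round already exceeds $M/2$. By maximality, $B\sqrt{v/(\ks+1)}<\omega(\ks+1)\le2\es$. Together with concavity, this gives
\begin{equation}\label{eq:star}
\es^2\le B^2v/\ks\le8\es^2,\qquad\omega(1)\le\es\le\ks\omega(1).
\end{equation}
It follows that $\es$ is within a constant factor of (\ref{eq:res3}).

\begin{algorithm}[ht]
\caption{Optimistic Online-to-Batch with Constant Weight}\label{alg:mom}
\begin{algorithmic}
\STATE {\bfseries Input:} Point $x_0=z_1\in D$. Set $g_0=0$, $\alpha=\es/v$ and $m=3+6L\alpha$.
\FOR{$t=1,2,\dots$}
\STATE $w_t\gets\Pi(z_t-\alpha g_{t-1})$.
\STATE Play $x_t=x_{t-1}+\frac1m(w_t-x_{t-1})$ and observe $g_t$.
\STATE $z_{t+1}\gets\Pi(z_t-\alpha g_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mom}
On any sequence with modulus $\omega$, Algorithm \ref{alg:mom} satisfies
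\[
\E[\Delta_t]\le C\es\log(2\ks)\qquad\text{for every }t\ge C\ks\log(2\ks).
\]
\end{theorem}
\begin{proof}
By (\ref{eq:star}) we have $m\le9\ks$, $m\omega(1)\le9\es$ and $B^2/\alpha\le8\ks\es$. The two projection inequalities and Young's inequality give the optimistic bound
\begin{equation}\label{eq:ogd}
\langle g_t,w_t-u\rangle\le\frac{\|z_t-u\|^2-\|z_{t+1}-u\|^2}{2\alpha}-\frac{\|w_t-z_{t+1}\|^2}{4\alpha}+\alpha\|g_t-g_{t-1}\|^2 .
\end{equation}
For $t\ge2$, (\ref{eq:hint}) bounds the last term by $12\es+(m-3)\beta_t$.

We use (\ref{eq:ogd}) twice. First write $w_t-u=(x_t-u)+(m-1)(x_t-x_{t-1})$ and apply (\ref{eq:descent}). The $\beta_t$ terms have the right sign to be dropped, so for any predictable $u\in D$,
\begin{equation}\label{eq:pos}
\E\big[\Delta_t-F_t(u)+(m-1)(\Delta_t-\Delta_{t-1})\big]\le\E\left[\frac{\|z_t-u\|^2-\|z_{t+1}-u\|^2}{2\alpha}\right]+30\es .
\end{equation}
Next take $u=x_{t-1}$, for which $w_t-u=m(x_t-x_{t-1})$. By convexity of the squared norm and $m\ge3$,
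\[
\left(1+\tfrac1m\right)\|z_{t+1}-x_t\|^2\le\|z_{t+1}-x_{t-1}\|^2+\tfrac12\|z_{t+1}-w_t\|^2 .
\]
Define $K_t=\E\|z_{t+1}-x_t\|^2/(2\alpha m)$ and $\Phi_t=\E[\Delta_t]+K_t$. Then (\ref{eq:ogd}) and (\ref{eq:descent}) give
\begin{equation}\label{eq:kin}
K_t+m(\Phi_t-\Phi_{t-1})\le30\es .
\end{equation}

Let $k=100\ks$ and fix $j>k$. For $j-k\le i<j$, let $\bar\Phi_i$ be the average of $\Phi_t$ over $(i,j]$. Sum (\ref{eq:pos}) and (\ref{eq:kin}) over $(i,j]$, and use $\omega(k)\le100\es$. Taking $u=x_i$ gives the first bound below. Taking $i=j-k$ and $u$ a minimizer of $f_i$ gives the second:
\[
\bar\Phi_i\le\left(1+\frac{2m}{j-i}\right)\Phi_i+160\es,\qquad\bar\Phi_{j-k}\le\frac{2m}{k}\Phi_{j-k}+C\es .
\]
Apply Lemma \ref{lem:sz} with unit weights, $i_0=j-k$ and $i_1=j-\lceil4m\rceil$. Here $\sum\lambda_ia_i\le\sum_{n\ge\lceil4m\rceil}\frac{2m}{n(n+1)}\le\frac12$. Also, (\ref{eq:kin}) implies $\Phi_j\le\bar\Phi_{i_1}+120\es$. Since $2em/k\le1/2$, we obtain
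\[
\Phi_j\le\tfrac12\Phi_{j-k}+C\es\log(2\ks).
\]
By (\ref{eq:star}), every $\Phi_t$ is at most $M+B^2/\alpha\le C\ks^2\es$. Iterating $O(\log(2\ks))$ times proves the theorem.
\end{proof}

\section{Optimality and Adaptivity}\label{sec:lower}

In this section we show that $\es$ cannot be improved, even on average and even when $\omega$ is known. When noise dominates, this is a two-point argument in the style of \cite{bgz15}. The other case uses exact gradients. The usual hard function for convex optimization, a smoothed maximum of hidden linear functions \cite{ny83,gn15}, has far too large a range to be switched on within the drift budget. We instead keep a large family of linear functions present at all times, and let the drift raise a few of them slightly.

\begin{theorem}\label{thm:lower}
Let $D$ be the ball of radius $B/2$ about the origin. In the smooth class, suppose $\es\le LB^2$ and $d\ge C\ks^2LB^2/\omega(1)$. For every randomized algorithm and every $T\ge3\ks$, there is a sequence with modulus $\omega$, and an admissible oracle, for which
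\[
\frac1T\sum_{t=1}^T\E[\Delta_t]\ge\frac{\es}{C}.
\]
\end{theorem}

The condition $\es\le LB^2$ excludes only the case in which every point of $D$ has error below $\es$.

\begin{proof}
Write $k=\ks$ and $c=1/24$. We draw a random sequence in independent episodes of $3k$ rounds. In round $s$ of an episode, let $\lambda_s=\min\{s/k,\,1,\,3-s/k\}$. This profile is $1/k$-Lipschitz, vanishes at the end of each episode, and equals $1$ for $s\in(k,2k]$. Concavity gives
\begin{equation}\label{eq:conc}
\es\min\{1,n/k\}\le\omega(n)\qquad\text{for all }n\ge1 .
\end{equation}
At least $T/6$ rounds lie in the middle third of a complete episode. So it suffices to show $\E[\Delta_s]\ge\es/C$ for $s\in(k,2k]$, conditionally on the earlier episodes. Averaging then yields a fixed sequence.

\emph{Case $v=\sigma^2$.} Draw a uniform sign $\zeta$, and let $f_s(x)=\zeta\mu_s\langle e_1,x\rangle$ with $\mu_s=c\lambda_s\es/B\le c\sigma/\sqrt k$. By (\ref{eq:conc}), objectives $n$ rounds apart are at distance at most $6c\,\omega(n)$. The oracle returns $\pm\frac\sigma2e_1$ with the correct mean, which is admissible in both classes. Each answer has Kullback--Leibler divergence at most $12c^2/k$ between the two signs. By Pinsker's inequality, the two laws of the first $2k$ answers are within total variation distance $1/2$. For $s\in(k,2k]$, therefore,
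\[
\E[\Delta_s]=\mu_s\left(B/2+\E[\zeta\langle e_1,x_s\rangle]\right)\ge c\es/4 .
\]

\emph{Case $v=L\omega(1)$.} Let $h=c^2\omega(1)$ and $\gamma=\sqrt{Lh}/4\le LB$. Draw coordinates $j_1,\dots,j_{2k}$ independently and uniformly from $\{1,\dots,d\}$, and define
\begin{align*}
\psi_s(x)&=\max\left\{\max_{j\le d}\gamma\langle e_j,x\rangle,\ \max_{i\le2k}\big(\gamma\langle e_{j_i},x\rangle+c^2\es\lambda_s+h\,\mathbf 1[i\le s]\big)\right\},\\
f_s(x)&=\min_{y\in\R^d}\ \psi_s(y)+\tfrac L2\|y-x\|^2 .
\end{align*}
The oracle returns exact gradients. The Moreau envelope $f_s$ is convex, $L$-smooth and $\gamma$-Lipschitz. It satisfies $\psi_s-h/32\le f_s\le\psi_s$, and the minimizing $y$ is within $\gamma/L$ of $x$.

Each $\psi_s$ is a maximum of the same $d$ linear functions with different offsets. By (\ref{eq:conc}), in $n\ge1$ rounds each offset changes by at most $h+c^2\omega(n)\le2c^2\omega(n)$. This also holds across episodes, because $\lambda$ vanishes in between. Maxima and Moreau envelopes do not increase uniform distances, so the sequence has modulus $\omega$.

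Let $\mathcal G$ be the event that $\gamma|\langle e_{j_i},x_s\rangle|\le h/4$ for all $s\le i\le2k$. Suppose these inequalities hold in round $s$. Within distance $\gamma/L$ of $x_s$, each linear piece changes by at most $h/16$, so the piece $i=s$ exceeds all pieces $i>s$ there. Deleting those pieces therefore leaves $\nabla f_s(x_s)$ unchanged.

Now run the algorithm against the functions with these pieces deleted. In this run $x_s$ is independent of $j_s,\dots,j_{2k}$. At most $LB^2/(4h)$ coordinates of a point in $D$ exceed $h/(4\gamma)$ in absolute value. So $\mathcal G$ fails with probability at most $k^2LB^2/(hd)\le1/2$. When $\mathcal G$ holds in this run, induction shows that the first $2k$ rounds agree with the true run. Hence $\mathcal G$ has probability at least $1/2$ in the true run as well.

On $\mathcal G$, the piece $i=s$ shows that $f_s(x_s)\ge c^2\es+h-h/4-h/32\ge c^2\es$ for $s\in(k,2k]$. Let $u\in D$ equal $-B/\sqrt{8k}$ on the drawn coordinates and $0$ elsewhere. By (\ref{eq:star}),
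\[
\frac{\gamma B}{\sqrt{8k}}\ge\frac{c\,\es}{12}=2c^2\es\ge c^2\es+h ,
\]
so $f_s(u)\le\psi_s(u)\le0$. Thus $\E[\Delta_s]\ge c^2\es/2$.
\end{proof}

Theorems \ref{thm:mom} and \ref{thm:lower} establish (\ref{eq:res3}). They also show that our two adaptive guarantees are optimal in their own terms.

\begin{corollary}\label{cor:opt}
In the range of parameters covered by Theorem \ref{thm:lower}, the following hold up to logarithmic factors.
\begin{enumerate}
\item[(i)] In the non-smooth class, Algorithm \ref{alg:sgd} attains the minimax error at all $t\ge\ks$, for every modulus at once.
\item[(ii)] In both classes, Algorithm \ref{alg:conv} attains the minimax error at all $t\ge\ks$, for every linear modulus at once. The last two terms of Corollary \ref{cor:dyn} are optimal.
\item[(iii)] For no $p>1$ can an algorithm guarantee $\E[\Delta_t]\le\tilde O(LB^2/k^p+\rho_t(k))$ for all $k\le t\le T$, even with exact gradients.
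\end{enumerate}
\end{corollary}
\begin{proof}
For the errors in (i) and (ii), take $k=\ks$ in Theorems \ref{thm:sgd} and \ref{thm:conv}. By (\ref{eq:star}), $\sigma B/\sqrt{\ks}\le3\es$ and $LB^2/\ks^2\le8\es$. For a linear modulus, $V_t(\ks)\le\es$.

For $\omega(k)=\nu k^H$ we have $\es\asymp(B^2v)^{H/(2H+1)}\nu^{1/(2H+1)}$. With $H=1$ and $\nu=V/T$, the quantity $T\es$ matches the last two terms of Corollary \ref{cor:dyn}.

For (iii), take $L=B=1$, $\sigma=0$ and $0<H<\min\{1,p-1\}$, and let $T$ be a large power of $1/\nu$. The proposed guarantee would give average error $\tilde O(\nu^{p/(p+H)})$. As $\nu\to0$, this is polynomially smaller than $\es\asymp\nu^{(H+1)/(2H+1)}$.
\end{proof}

\subsection{Unknown Smoothness}

For a fixed objective, acceleration does not require knowledge of $L$ \cite{cut19,kav19,jou20}. Under drift it does, if every iterate is to be accurate. The reason is that a quick response to a small change can run into curvature that has not yet been seen.

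\begin{theorem}\label{thm:unknown}
Let $D=[0,1]$, $\sigma=0$, $\Lambda\ge1$, and let $T$ be a multiple of $4$. Suppose an algorithm that is not given $L$ satisfies
\[
\Delta_t\le\Lambda\left(L/k^2+V_t(k)\right)\qquad\text{for all }k\le t\le T
\]
with probability at least $9/10$, on every smooth sequence and for every $L$. Then $\Lambda>T/100$.
\end{theorem}
\begin{proof}
Suppose $\Lambda\le T/100$. Let $\mu=T^{-2}$ and $n=\lceil2\sqrt\Lambda\rceil$. Take $f_t(x)=\mu x$ for $t\le T/2$ and $f_t(x)=-\mu x$ afterwards, which is a smooth sequence with $L=\mu$. With probability at least $9/10$, we have $x_t\le1/4$ on $(T/4,T/2]$ and $x_{T/2+n}\ge3/4$.

Draw $y$ uniformly from $(1/4,3/4)$. For any $n$ iterates, the set of $y$ that lie less than $1/(4n)$ below one of them has probability at most $1/2$. So for some fixed $y$, with probability at least $9/20$, the first iterate after round $T/4$ that exceeds $y$ occurs in $(T/2,T/2+n]$ and is at least $y+1/(4n)$.

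Now add $\frac12\max\{0,x-y\}^2$ to $f_t$ for all $t>T/4$. The new sequence is smooth with $L=1$, and the algorithm behaves identically until it has played that iterate. Its error there is at least $1/(32n^2)-\mu$. The guarantee with $k=T/4$ bounds the same error by $\Lambda(16/T^2+6\mu)$. Since $9/20>1/10$, both bounds hold together with positive probability. Using $n^2\le9\Lambda$, we get $\Lambda^2\ge T^2/6624$, a contradiction.
\end{proof}

\section{Conclusion}

We have extended last-iterate guarantees from a fixed objective to a drifting one. Learning the weights of an online-to-batch conversion gives the accelerated rate on every window at once, and learning the step size gives a bound that depends only on how far the objective has moved. For each modulus of drift, the optimal error of every iterate is within a logarithm of the optimal average error, and both are given by (\ref{eq:res3}).

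Some questions remain. For smooth objectives and a non-linear modulus, our optimal method needs to know the modulus, and we do not know whether one algorithm can match it for all moduli simultaneously. We have not optimized the logarithmic factors. Finally, our algorithms use an upper bound on $\sigma$, and we have only proved that knowledge of $L$ is necessary.

\begin{thebibliography}{99}
\small
\bibitem{bgz15} O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 2015.
\bibitem{cut19} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
\bibitem{cut20} A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. \emph{ICML}, 2020.
\bibitem{cmo23} A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
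\bibitem{cdh23} J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. \emph{JMLR}, 2023.
\bibitem{dgs15} A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.
\bibitem{dgn14} O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Mathematical Programming}, 2014.
\bibitem{gn15} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 2015.
\bibitem{hw23} C. Huang and K. Wang. A stability principle for learning under non-stationarity. arXiv:2310.18304, 2023.
\bibitem{ihc23} M. Ivgi, O. Hinder, and Y. Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. \emph{ICML}, 2023.
\bibitem{jou20} P. Joulani, A. Raj, A. Gy\"orgy, and C. Szepesv\'ari. A simpler approach to accelerated optimization: Iterative averaging meets optimism. \emph{ICML}, 2020.
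\bibitem{kav19} A. Kavis, K. Y. Levy, F. Bach, and V. Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. \emph{NeurIPS}, 2019.
\bibitem{mbd21} L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. \emph{Journal of Optimization Theory and Applications}, 2021.
\bibitem{mu23} A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. \emph{NeurIPS}, 2023.
\bibitem{my16} M. Mohri and S. Yang. Accelerating online convex optimization via adaptive prediction. \emph{AISTATS}, 2016.
\bibitem{ny83} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{rs13} A. Rakhlin and K. Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
\bibitem{sz13} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. \emph{ICML}, 2013.
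\bibitem{wzs23} Y. Wan, L. Zhang, and M. Song. Improved dynamic regret for online Frank-Wolfe. \emph{COLT}, 2023.
\bibitem{xie26} Y.-F. Xie, S. Wang, P. Zhao, and Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.
\bibitem{zc22} J. Zhang and A. Cutkosky. Parameter-free regret in high probability with heavy tails. \emph{NeurIPS}, 2022.
\bibitem{zyjz18} L. Zhang, T. Yang, R. Jin, and Z.-H. Zhou. Dynamic regret of strongly adaptive methods. \emph{ICML}, 2018.
\end{thebibliography}

\end{document}
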